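\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\gap}{gap}

\title{Blind Nonparametric Graphical Model Selection\\ for Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show how to learn the conditional independence graph (CIG) of a $p$-dimensional stationary Gaussian process that is observed only through an unknown invertible mixing matrix. For i.i.d.\ samples this is impossible. For time series it suffices that the nonzero entries in any $s+2$ rows of the real part of the inverse spectral density are linearly independent functions of frequency, where $s$ is the maximum degree. Under a quantitative form of this condition, which holds after a small random perturbation of any smooth and well-conditioned process, our algorithm recovers the CIG and separates the dependent sources. Its running time is polynomial in $p$, with an exponent that does not depend on $s$. When the model parameters are polylogarithmic in $p$, it uses $p\,(\log p)^{O(1)}$ samples, and we prove that every method needs more than $p/20$. If the inverse of the mixing matrix is sparse and well conditioned, $(\log p)^{O(1)}$ samples suffice.
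\end{abstract}

\section{Introduction}

Let $x[n]\in\R^p$, $n\in\mathbb Z$, be a stationary Gaussian process with a sparse conditional independence graph (CIG) \cite{Dahlhaus}. Suppose that the sensors record
\begin{equation}\label{eq:model}
y[n]=Mx[n],\qquad n=1,\dots,N,
\end{equation}
where the invertible matrix $M$ is unknown. We want to learn the CIG of $x$. This situation is standard in electrophysiology, where every electrode picks up many sources \cite{Haufe}. The CIG of $y$ is then typically complete, even if the sources are independent.

Jung, Heckel, B\"olcskei, and Hlawatsch \cite{JHBH} treated the case $M=I$ nonparametrically and in high dimensions. Their key observation is that the inverse spectral density provides multiple measurements of one sparsity pattern, one per frequency. They sought a guarantee that reflects the benefit of having many such measurements. Later work has refined the estimators, rates, and assumptions \cite{Jung,Hannak,Deb,Tugnait,WSZ}, always for directly observed components. We show that the multiple measurements also determine the coordinates in which the graph is sparse, and that these coordinates can be found efficiently. A single covariance matrix cannot do this, since it is congruent to the identity.

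Existing results on unknown mixing cover other situations. For the empty graph, \eqref{eq:model} is second-order blind source separation, which is solved by joint diagonalization \cite{SOBI}; see \cite{Bi} for recent work on sample complexity with independent sources. Forest-structured sources \cite{BachJordan} and sparse autoregressive sources \cite{Haufe} have been fitted by nonconvex optimization. Dependent components that are rescaled across domains are studied in \cite{Xu}. Latent directed graphs can be learned from several environments, given non-Gaussian noise \cite{JinSyrgkanis} or interventions \cite{LJA}. The closest result is that of Zhang, Xie, Ng, and Zheng \cite{ZXNZ}. They show that a latent Markov network with edge set $E$ is identifiable from $2p+|E|+1$ sufficiently different distributions. Their theorem allows nonlinear mixing and non-Gaussian variables, but gives no bound on sample size or running time.

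\paragraph*{Contributions:}
Our main result, Theorem~\ref{thm:main}, is to our knowledge the first guarantee of polynomial time and sample size for separating Gaussian sources with an arbitrary unknown CIG of bounded degree. It replaces the global independence condition of \cite{ZXNZ} by a local one, for which $O(s^2+s\log p)$ frequencies typically suffice (Proposition~\ref{prop:typical}). Theorem~\ref{thm:lower} shows that the sample size is optimal in $p$ up to logarithmic factors. The main new ingredient is a two-stage randomized search that isolates one source at a time. It tolerates errors that are only polylogarithmically small in operator norm, and it avoids a running time of $p^{\Theta(s)}$.

\paragraph*{Outline:}
Section~\ref{sec:problem} sets up the problem. The selection scheme is developed in Section~\ref{sec:gms}, its guarantees are stated in Section~\ref{sec:guar}, and Section~\ref{sec:proofs} proves them.

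\section{Problem Formulation}\label{sec:problem}

Let $x$ be real and zero-mean, with autocovariance $R[m]=\mathrm E\{x[m]x[0]^T\}$ and a continuous, positive definite spectral density matrix (SDM) $S(\theta)$ of period one. Distinct nodes $k,l$ are adjacent in the CIG $\cG=([p],E)$ exactly when $[S^{-1}(\theta)]_{kl}$ is not identically zero \cite{Dahlhaus}. We write $\cN[k]$ for the set consisting of $k$ and its neighbors, and $\cN[J]:=\bigcup_{k\in J}\cN[k]$. All degrees are at most $s$, and $p\ge2$. Since $M$ can absorb a permutation, the goal is to find $\cG$ up to isomorphism.

Fix frequencies $\theta_1,\dots,\theta_F$ and put $K_f:=\Re\,S^{-1}(\theta_f)$. These matrices are real and symmetric. For $l\in\cN[k]$, the \emph{signature} of the pair $\{k,l\}$ is
\[
\kappa_{kl}=\kappa_{lk}:=\big([K_1]_{kl},\dots,[K_F]_{kl}\big)^T\in\R^F .
\]
The \emph{signatures at} $J\subseteq[p]$ are the $\kappa_{kl}$ with $k\in J$ and $l\in\cN[k]$, each unordered pair counted once. We call $x$ \emph{$\sigma$-diverse} if, whenever $|J|\le s+2$, each signature at $J$ has Euclidean distance at least $\sigma>0$ from the span of the other signatures at $J$.

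This condition involves at most $(s+1)(s+2)$ signatures at a time, however large $p$ is. It includes a lower bound on the strength of each edge. For $s=0$ it is a quantitative form of the classical requirement that no two sources have proportional spectra \cite{SOBI}.

Some condition of this kind is necessary. If $S(\theta)$ is a scalar function times a fixed matrix, as for i.i.d.\ samples, then $y$ is also a mixture of independent sources. Moreover, the required diversity must grow with $s$. Let $\cG$ be complete on $s+1$ nodes, and suppose the matrices $S^{-1}(\theta)$ are real and span a space of dimension at most $s$. For any $u\ne0$ there is then a $v\neq0$ with $v^TS^{-1}(\theta)u\equiv0$. Passing to a basis that contains $u$ and $v$ deletes an edge.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_{\rm F}$ is the Frobenius norm. We write $P_{\cU}$ for the orthogonal projector onto a subspace $\cU$, and $\gap(\cU,\cU'):=\|P_{\cU}-P_{\cU'}\|$. For subspaces of equal dimension, the gap equals $\|(I-P_{\cU'})P_{\cU}\|$.

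\section{Graphical Model Selection}\label{sec:gms}

Our scheme rests on the fact that neighborhood sizes can be read off as ranks, which are unaffected by mixing. For $z\in\R^p$ and $c\in\R^F$, define
\[
K[z]:=(K_1z,\dots,K_Fz)\in\R^{p\times F},\qquad K(c):=\sum_{f}c_fK_f\in\R^{p\times p}.
\]
We use the same notation for other families of $F$ matrices. Row $l$ of $K[z]$ is $\sum_{k\in\cN[l]}z_k\kappa_{lk}^T$. Put $\mu_l(z):=\max_{k\in\cN[l]}|z_k|$.

\begin{proposition}\label{prop:rank}
Let $x$ be $\sigma$-diverse.

(i) For every $z\in\R^p$ and every $a\in\R^p$ with at most $s+2$ nonzero entries,
\begin{equation}\label{eq:rows}
\|a^TK[z]\|\ge\frac\sigma2\max_l|a_l|\,\mu_l(z).
\end{equation}
In particular, $\min\{|\cN[\supp z]|,s+2\}\le\rank K[z]\le|\cN[\supp z]|$.

(ii) Let $Z$ be invertible, and suppose the CIG of $Z^{-1}x$ has at most $|E|$ edges. Then, after the columns of $Z$ are reordered, this CIG equals $\cG$, and $Z_{kl}=0$ unless $\cN[k]\subseteq\cN[l]$. Conversely, every invertible $Z$ with this zero pattern preserves $\cG$.
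\end{proposition}

\begin{proof}
(i) We have
\[
K[z]^Ta=\sum_k a_kz_k\,\kappa_{kk}+\sum_{\{k,l\}\in E}(a_kz_l+a_lz_k)\,\kappa_{kl}.
\]
Only signatures at $\supp a$ occur, so every coefficient has modulus at most $\beta:=\|a^TK[z]\|/\sigma$. For an edge $\{k,l\}$,
\[
(a_lz_k)^2=a_lz_k(a_kz_l+a_lz_k)-(a_kz_k)(a_lz_l)\le|a_lz_k|\beta+\beta^2 .
\]
Thus $|a_lz_k|\le2\beta$, which proves \eqref{eq:rows}. Hence any $s+2$ or fewer rows of $K[z]$ indexed by $\cN[\supp z]$ are linearly independent. All other rows vanish.

(ii) Order the columns $z^1,\dots,z^p$ of $Z$ so that its diagonal has no zero. The inverse SDM of $Z^{-1}x$ is $Z^TS^{-1}Z$. Denote its edge set and closed neighborhoods by $E'$ and $\cN'[l]$. The rows of $Z^TK[z^l]$ outside $\cN'[l]$ vanish, so
\[
|\cN'[l]|\ge\rank K[z^l]\ge\min\{|\cN[\supp z^l]|,s+2\}\ge|\cN[l]| .
\]
Thus $|E'|\ge|E|$, and equality forces $\cN[\supp z^l]=\cN[l]$ for all $l$. This gives the zero pattern.

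Now assume the pattern and let $\{i,l\}\in E'$. There are $k\in\supp z^l$ and $k'\in\supp z^i$ with $k'\in\cN[k]\subseteq\cN[l]$. Therefore $l\in\cN[k']\subseteq\cN[i]$. So $E'\subseteq E$, and hence $E'=E$.
\end{proof}

Thus $\cG$ is the unique sparsest explanation of $y$. The source $x_k$ is determined up to scaling and up to adding sources $x_l$ with $\cN[l]\supseteq\cN[k]$. These transformations form the group studied by Draisma, Kuhnt, and Zwiernik \cite{DKZ}, and the same ambiguity appears in \cite{ZXNZ}. Ranks across environments were used for directed models in \cite{JinSyrgkanis}.

From the data we will estimate matrices $L_f=W^TK_fW$, where $W$ is unknown but well conditioned. Put
\[
v_k:=W^{-1}e_k,\qquad \cR_T:=\spn\{W^Te_l:l\in T\}.
\]
The matrix $L[v_k]=W^TK[e_k]$ has column space $\cR_{\cN[k]}$. We therefore look for vectors $u$ such that $L[u]$ has rank at most $s+1$.

If $c$ is orthogonal to the signatures at $k$, then $L(c)v_k=0$. So we can guess such vectors $c$ and look for a common approximate null vector. This is a real analogue of the kernel attack on the MinRank problem \cite{GoubinCourtois}. Waiting for a favorable Gaussian contraction is also familiar from tensor decomposition \cite{MSS}. Used alone, this idea leads to a running time of $p^{O(s)}$. The reason is that each guess imposes up to $s+1$ constraints for node $k$, while a competing node of low degree passes the same test much more easily.

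We therefore stop guessing early. Many competitors survive, but they form small, separated clusters, much as in Beck's algorithmic local lemma \cite{Beck}. After compression to the approximate null space, node $k$ behaves like an isolated node. A second round of guesses, each costing only \emph{one} constraint, then removes the clusters.

The algorithm takes as input $s$, a failure probability $\delta$, and a bound $\Lambda$ on the model parameters, defined in Section~\ref{sec:guar}. With a large absolute constant $c_0$, set
\[
\eta:=\Lambda^{-c_0},\quad \gamma:=\eta^{10},\quad h:=\frac{\log p}{\log\Lambda},\quad
t:=s+5+\Big\lceil\frac h{s+1}\Big\rceil,\quad t':=9s+1+\lceil h\rceil,
\]
and $\pi_0:=\frac12(\gamma^2/\Lambda)^{(s+1)t+t'}$. The \emph{$\eta$-kernel} of a linear map is the span of its right singular vectors with singular value at most $\eta$. If the map takes matrix values, these carry the Frobenius norm.

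\begin{algorithm}\label{alg}
\leavevmode

\textbf{Step 1 (spectral estimation).} With $b:=\lceil\gamma^{-8}\rceil$, form the Blackman--Tukey estimate
\[
\widehat S_y(\theta):=\frac1N\sum_{n,n'\in[N]}\Big(1-\frac{|n-n'|}{b}\Big)_+e^{-\mathrm j2\pi\theta(n-n')}\,y[n]y[n']^T .
\]
\begin{itemize}
\item[(a)] For general $M$, put $D:=(\Re\,\widehat S_y(\theta_1))^{1/2}$ and $\widehat L_f:=D\,\Re\{\widehat S_y^{-1}(\theta_f)\}\,D$.
\item[(b)] For sparse $M^{-1}$, put $D:=I$. As in \cite{CLL}, minimize $\|\omega\|_1$ over $\omega\in\mathbb C^p$ subject to $\|\widehat S_y(\theta_f)\omega-e_k\|_\infty\le\gamma^3$. Use the minimizers for $k\in[p]$ as the columns of a matrix, and set its entries of modulus at most $\gamma^{5/2}$ to zero. Let $\widehat L_f$ be the symmetrized real part of the result.
\end{itemize}

\textbf{Step 2 (search).} Run the following trial $\lceil\pi_0^{-1}\log(2p/\delta)\rceil$ times. Draw independent standard Gaussian vectors $c_1,\dots,c_t,d_1,\dots,d_{t'}\in\R^F$. Put $H:=\sum_{i\le t}\widehat L(c_i)^2$, and let $P$ be the spectral projector of $H$ for the interval $[0,\gamma^2]$. Let $u$ be a unit eigenvector for the smallest eigenvalue of
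\[
Q:=H+\gamma^2\sum_{i\le t'}\widehat L(d_i)\,P\,\widehat L(d_i).
\]
Let $r$ be the number of singular values of $\widehat L[u]$ that exceed $\eta^4$. If $1\le r\le s+1$ and all $r$ of them are at least $\eta^2$, store the span of the corresponding left singular vectors.

\textbf{Step 3 (assembly).} For stored subspaces, write $\cR\sqsubseteq\cR'$ if $\|(I-P_{\cR'})P_{\cR}\|\le\eta$. Keep one subspace from each class of mutually related ones. For each kept $\cR$, let $\cU(\cR)$ be the $\eta$-kernel of $u\mapsto(I-P_{\cR})\widehat L[u]$. In order of increasing dimension, compute
\[
n(\cR):=\dim\cU(\cR)-\sum_{\cR'\sqsubseteq\cR,\ \cR'\ne\cR}n(\cR').
\]
Write $\cR\sim\cR'$ if $\|P_{\cR}P_{\cU(\cR')}\|>\eta$. Create $n(\cR)$ nodes with label $\cR$, and join two distinct nodes if their labels are related by $\sim$. For a node with label $\cR$, also compute the $\eta$-kernel of
\[
u\mapsto\big((I-P_{\cR'})u\big)_{\cR':\ \cR\sim\cR',\ n(\cR')>0}\,,
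\]
and output its image under $D^{-1}$ as the node's \emph{unmixing subspace}.

Abort if an operation is undefined, or if the $n(\cR)$ are not nonnegative with sum $p$.
\end{algorithm}

\section{Performance Guarantees}\label{sec:guar}

We collect the model parameters in a single number $\Lambda\ge\max\{\Lambda_0,\,s+2,\,F,\,\log p\}$, where $\Lambda_0$ is a large absolute constant. The class $\cM(s,\Lambda)$ consists of the processes of Section~\ref{sec:problem} with the following properties.
\begin{itemize}
\item \emph{Conditioning:} $\Lambda^{-1}I\preceq S(\theta)\preceq\Lambda I$ for all $\theta$.
\item \emph{Smoothness:} every entry of $S$ is $\Lambda$-Lipschitz. This follows from a moment bound of the type used in \cite{JHBH}, namely $2\pi\sum_m|m|\max_{k,l}|[R[m]]_{kl}|\le\Lambda$.
\item \emph{Diversity:} $x$ is $\Lambda^{-1}$-diverse.
\end{itemize}
The degree bound is the only restriction on the graph, and no incoherence condition is imposed. Running time is measured in real arithmetic, with eigendecompositions and the convex programs of Step~1(b) counted as polynomial-time operations. The letter $C$ denotes sufficiently large absolute constants.

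\begin{theorem}\label{thm:main}
Let $x\in\cM(s,\Lambda)$ and $\delta\in(0,1)$. Suppose that one of the following holds.
\begin{itemize}
\item[(a)] $M$ is any invertible matrix, and $N\ge\Lambda^C\,(p+\log(1/\delta))$.
\item[(b)] $M^{-1}$ has at most $\Lambda$ nonzero entries in each row and column, its singular values lie in $[\Lambda^{-1},\Lambda]$, and $N\ge\Lambda^C\log(2p/\delta)$.
\end{itemize}
Then, with probability at least $1-\delta$, the corresponding version of Algorithm~\ref{alg} returns a graph isomorphic to $\cG$. Under this isomorphism, the unmixing subspaces $\mathcal B_k$ satisfy
\begin{equation}\label{eq:sep}
\gap\big(M^T\mathcal B_k,\ \spn\{e_l:\cN[l]\supseteq\cN[k]\}\big)\le\Lambda^{-1}\qquad\text{for all }k\in[p].
\end{equation}
The running time is at most $\Lambda^{C(s+1)^2}(pN)^C$.
\end{theorem}

By Proposition~\ref{prop:rank}, the ambiguity left in \eqref{eq:sep} cannot be removed. Suppose no other closed neighborhood contains $\cN[k]$, and let $w\in\mathcal B_k$ be nonzero. Then $w^Ty[n]$ is a multiple of $x_k[n]$, up to crosstalk coefficients of relative norm at most $\Lambda^{-1}$. Any accuracy can be reached by increasing $\Lambda$.

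Part (a) does not depend on the condition number of $M$. Part (b) retains the compressive regime $N\ll p$ of \cite{JHBH}. If $\Lambda=(\log p)^{O(1)}$, the running time stays polynomial even for degrees of order $\sqrt{\log p/\log\log p}$. The next result shows that such values of $\Lambda$ are typical, for every graph.

\begin{proposition}\label{prop:typical}
Let $S$ satisfy the conditioning and smoothness requirements with a parameter $\Lambda_1\ge\max\{\Lambda_0,s+2,\log p\}$. Let $\cG$ be any graph of degree at most $s$ that contains the CIG of $S$. Put $q:=\lceil6(s+2)(s+2+\log p)\rceil$, $F:=2q+1$, and $\theta_f:=(f-1)/F$. Let $G_1,\dots,G_q$ be symmetric matrices with independent standard Gaussian entries on the diagonal and on the edges of $\cG$, and zeros elsewhere. If $0<\tau\le\Lambda_1^{-C}$, then with probability at least $1-1/p$,
\[
S^{-1}(\theta)+\tau\sum_{m=1}^qG_m\cos(2\pi m\theta)
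\]
is the inverse SDM of a process in $\cM(s,1/\tau)$ with CIG $\cG$.
\end{proposition}

For example, start from an i.i.d.\ Gaussian graphical model with bounded degree and eigenvalues bounded above and below. Its graph is not identifiable from a mixture. A perturbation of size $(\log p)^{-O(1)}$ turns it into an autoregressive process of order $O(\log p)$ with the same graph. That graph can be learned from any invertible mixture in polynomial time, using $p(\log p)^{O(1)}$ samples. The factor $p$ is necessary, even for deciding whether there is any edge.

\begin{theorem}\label{thm:lower}
Let $s\ge1$, $p\ge20$, and $\Lambda\ge(s+2+\log p)^C$, and use the frequencies of Proposition~\ref{prop:typical}. There are two processes in $\cM(s,\Lambda)$, one with no edge and one with a single edge, with the following property. If $N\le p/20$, then every test between them based on \eqref{eq:model} errs with probability at least $1/3$, for one of the two processes and some orthogonal $M$.
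\end{theorem}

We have not optimized $C$, and the algorithm is not practical with the constants used here. We do not know whether the running time can also be made polynomial in $s$.

\section{Proofs}\label{sec:proofs}

We write $\alpha\lesssim\beta$ if $\alpha\le\Lambda^{C'}\beta$ for an absolute constant $C'$ that \emph{does not depend on $c_0$}. Only finitely many such constants occur. We choose $c_0$ last, so large that every factor $\Lambda^{C'}$ is below $\eta^{-1/2}$. Note that $t+t'\le13\Lambda$.

\subsection{Spectral estimation}

\begin{lemma}\label{lem:est}
Under either hypothesis of Theorem~\ref{thm:main}, the following holds with probability at least $1-\delta/2$. The singular values of $W:=M^{-1}D$ lie in $[\Lambda^{-1},\Lambda]$, and
\begin{equation}\label{eq:input}
\|\widehat L_f-L_f\|\le\gamma^2\quad\text{for all }f,\qquad\text{where }L_f:=W^TK_fW.
\end{equation}
\end{lemma}

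\begin{proof}
Column $k$ of $S^{-1}$ is supported on $\cN[k]$. There it equals the corresponding column of the inverse of the principal submatrix of $S$ on $\cN[k]$. So the entries of $S^{-1}$ have Lipschitz constant $\lesssim1$. By sparsity, $S^{-1}$ has Lipschitz constant $\lesssim1$ in operator norm, and hence so does $S$.

We have $\widehat S_y=M\widehat S_xM^T$, where $\widehat S_x$ is the same estimator applied to $x$. Its mean is $S*\Phi$, where $\Phi$ is the circular convolution of the Fej\'er kernels of orders $b$ and $N\ge b$. Thus $\Phi$ is a probability density on $[-\frac12,\frac12]$, and
\[
8\int\nu^2\,\Phi(\nu)\,d\nu\le\int(1-\cos2\pi\nu)\,\Phi(\nu)\,d\nu=1-\Big(1-\frac1b\Big)\Big(1-\frac1N\Big)\le\frac2b .
\]
It follows that $\|\mathrm E\widehat S_x(\theta)-S(\theta)\|\lesssim b^{-1/2}\le\gamma^4$.

The Hanson--Wright inequality \cite{RV} states that, for a standard Gaussian vector $g$ and a real matrix $A$,
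\[
\mathrm P\{|g^TAg-\operatorname{tr}A|>\xi\}\le2\exp\big(-c_1\min\{\xi^2/\|A\|_{\rm F}^2,\ \xi/\|A\|\}\big),
\]
with an absolute constant $c_1>0$. For real unit vectors $a,a'$, the variable $a^T\widehat S_x(\theta)a'$ is a quadratic form in the $2N$ Gaussian variables $a^Tx[n]$ and $a'^Tx[n]$. Their covariance has norm at most $2\Lambda$, and the matrix of the form has norm at most $b/N$. Treating real and imaginary parts separately gives
\begin{equation}\label{eq:hw}
\mathrm P\big\{|a^T(\widehat S_x(\theta)-\mathrm E\widehat S_x(\theta))a'|>\gamma^4\big\}\le4\exp\big(-c_2N\gamma^8/(\Lambda b)^2\big),
\end{equation}
with an absolute constant $c_2>0$.

In case (a), take a union bound over $f$ and over $a,a'$ in a $\frac14$-net of the sphere with at most $9^p$ points. This gives $\|\widehat S_x(\theta_f)-S(\theta_f)\|\lesssim\gamma^4$ for all $f$. The claims follow from the identities $WW^T=\Re\,\widehat S_x(\theta_1)$ and $\widehat L_f=W^T\Re\{\widehat S_x^{-1}(\theta_f)\}W$.

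In case (b), apply \eqref{eq:hw} to all pairs of normalized rows of $M$. Then every entry of $\widehat S_y(\theta_f)-S_y(\theta_f)$ has modulus $\lesssim\gamma^4$, where $S_y:=MSM^T$. The matrix $\Omega:=S_y^{-1}(\theta_f)$ has at most $\Lambda^3$ nonzero entries per row and column, and $\|\Omega\|\le\Lambda^3$. So $\Omega e_k$ is feasible, and the minimizer $\omega$ has $\|\omega\|_1\lesssim1$. Hence $\|S_y(\theta_f)\omega-e_k\|_\infty\lesssim\gamma^3$, and multiplying by $\Omega$ gives $\|\omega-\Omega e_k\|_\infty\lesssim\gamma^3$. After thresholding, the error matrix vanishes outside the support of $\Omega$ and has entries $\lesssim\gamma^{5/2}$. Its norm is therefore $\lesssim\gamma^{5/2}$. Since $\Re\,\Omega=L_f$, \eqref{eq:input} follows.
\end{proof}

Until the end of the proof of Theorem~\ref{thm:main}, we fix data for which Lemma~\ref{lem:est} holds. The only remaining randomness is that of Step~2.

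\subsection{Every stored subspace corresponds to a set of nodes}

\begin{lemma}\label{lem:sound}
For each stored subspace $\cR$ there is a set $T\subseteq[p]$ with $\gap(\cR,\cR_T)\lesssim\eta^2$.
\end{lemma}

\begin{proof}
Let $u$ and $r$ be as in the trial that stored $\cR$, and put $z:=Wu$. Since $L[u]=W^TK[z]$, there is a matrix $X$ of rank $r$ with $\|K[z]-X\|_{\rm F}\lesssim\eta^4$. Number the nodes so that $\mu_1(z)\ge\dots\ge\mu_p(z)$, and put $T:=\{1,\dots,r\}$.

For $l>r$, consider the $r+1\le s+2$ rows $l-r,\dots,l$. Some unit vector $a$ supported on them satisfies $a^TX=0$. By \eqref{eq:rows}, these rows of $K[z]-X$ have Frobenius norm at least $\mu_l(z)/(2\Lambda\sqrt{r+1})$. Each row lies in at most $r+1$ such blocks. Summing the squares gives
\[
\sum_{l>r}\mu_l(z)^2\lesssim\eta^8 .
\]
Row $l$ of $K[z]$ has norm $\lesssim\mu_l(z)$, so $\|(I-P_{\cR_T})\widehat L[u]\|\lesssim\eta^4$. Every unit vector of $\cR$ has the form $\widehat L[u]c$ with $\|c\|\le\eta^{-2}$. Hence $\|(I-P_{\cR_T})P_{\cR}\|\lesssim\eta^2$. Both spaces have dimension $r$, which proves the claim.
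\end{proof}

\subsection{Every neighborhood is found}

\begin{lemma}\label{lem:complete}
Fix $k\in[p]$. With probability at least $\pi_0$, a single trial stores a subspace $\cR$ with $\gap(\cR,\cR_{\cN[k]})\lesssim\eta^2$.
\end{lemma}

\begin{proof}
Parts 1--3 define an event of probability at least $\pi_0$. Parts 4--6 show that the trial succeeds on this event.

\emph{1. The guess.} Let $\mathcal V$ be the span of the signatures at $k$, so that $\dim\mathcal V\le s+1$. Consider the event
\begin{equation}\label{eq:guess}
\|P_{\mathcal V}c_i\|\le\gamma^2\quad(i\le t),\qquad|\langle d_i,\kappa_{kk}\rangle|\le\gamma^2\|\kappa_{kk}\|\quad(i\le t').
\end{equation}
A standard Gaussian variable has modulus at most $\gamma^2/\sqrt{s+1}$ with probability at least $\gamma^2/\Lambda$. So \eqref{eq:guess} has probability at least $2\pi_0$.

From now on we condition on arbitrary values of the $P_{\mathcal V}c_i$ and $\langle d_i,\kappa_{kk}\rangle$ that satisfy \eqref{eq:guess}. We will exclude events of total conditional probability $O(1/\Lambda)\le\frac12$. First, by Markov's inequality for $\sum_i\|c_i\|^2+\sum_i\|d_i\|^2$, we may assume that all $c_i$ and $d_i$ have norm at most $\Lambda^2$.

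\emph{2. The survivors form small clusters.} For $l'\in\cN[l]$, put $g_{ll'}:=(\langle c_i,\kappa_{ll'}\rangle)_{i\le t}\in\R^t$. Call a node $l\ne k$ \emph{good} if $g_{ll}$ has distance at least $\Lambda^{-2}$ from $\spn\{g_{ll'}:l'\in\cN[l]\setminus\{l\}\}$, and \emph{bad} otherwise.

Let $J\subseteq[p]\setminus\{k\}$ with $|J|\le s+1$, and let $l\in J$. Reveal the vectors $g$ for all signatures at $J\cup\{k\}$ except $\kappa_{ll}$. They determine the $P_{\mathcal V}c_i$ and the status of every node in $J\setminus\{l\}$. By diversity, $g_{ll}$ is still Gaussian, with independent coordinates of a common standard deviation at least $\Lambda^{-1}$. If $l$ is bad, then $t-s$ orthonormal coordinates of $g_{ll}$, chosen using only the revealed vectors, all have modulus below $\Lambda^{-2}$. This has probability at most $\Lambda^{-(t-s)}$. By induction on $|J|$,
\begin{equation}\label{eq:bad}
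\mathrm P\{\text{all nodes of }J\text{ are bad}\}\le\Lambda^{-(t-s)|J|}.
\end{equation}

Call two distinct nodes \emph{close} if their closed neighborhoods meet. Each node is close to at most $s^2\le\Lambda^2$ others. A \emph{cluster} is a connected component of the set of bad nodes under this relation. There are at most $p\Lambda^{4(s+1)}$ connected sets of $s+1$ nodes, since each is described by a walk around a spanning tree. By \eqref{eq:bad} and $\Lambda^h=p$, one of them is entirely bad with probability at most
\[
p\,\Lambda^{4(s+1)}\Lambda^{-5(s+1)-h}\le\Lambda^{-1}.
\]
Some node close to $k$ is bad with probability at most $\Lambda^{-3}$. Excluding these events, we obtain:
\begin{equation}\label{eq:clusters}
\begin{gathered}
\text{every cluster $\cC$ has at most $s$ nodes, and}\\
\text{the sets $\cN[\cC]$ are disjoint from each other and from $\cN[k]$.}
\end{gathered}
\end{equation}

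\emph{3. The second round detects every cluster.} Fix the $c_i$, and hence the clusters. Let $z$ be a unit vector supported on a cluster $\cC$. The vector $(z^TK_fz)_{f\in[F]}$ is a combination of signatures at $\cC$, in which $\kappa_{ll}$ has coefficient $z_l^2$. By diversity at $\cC\cup\{k\}$, its distance from the span of $\kappa_{kk}$ is at least $\Lambda^{-1}\max_lz_l^2\ge\Lambda^{-2}$.

Hence the variables $z^TK(d_i)z$, $i\le t'$, are independent Gaussians with standard deviation at least $\Lambda^{-2}$. The probability that all have modulus at most $2\Lambda^{-4}$ is at most $\Lambda^{-t'}$. The unit sphere of $\R^{\cC}$ has a $\Lambda^{-8}$-net with at most $\Lambda^{9s}$ points. A union bound over all clusters and net points costs $p\Lambda^{9s-t'}\le\Lambda^{-1}$. When $\|d_i\|\le\Lambda^2$, the map $z\mapsto z^TK(d_i)z$ is $\Lambda^4$-Lipschitz on the sphere. We may therefore assume that
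\begin{equation}\label{eq:quad}
\sum_{i\le t'}|z^TK(d_i)z|\ge\Lambda^{-4}\|z\|^2\quad\text{for every $z$ supported on one cluster.}
\end{equation}

\emph{4. The matrix $Q$ has a small eigenvalue.} Define the seminorm
\[
\|z\|_c^2:=\sum_{i\le t}\|K(c_i)z\|^2=\sum_{l\in[p]}\Big\|\sum_{l'\in\cN[l]}z_{l'}g_{ll'}\Big\|^2 .
\]
Let $z_{\rm good}$ and $z_{\cC}$ denote $z$ with all entries outside the good nodes, respectively outside $\cC$, set to zero. The definition of good nodes and \eqref{eq:guess} give
\begin{equation}\label{eq:good}
\|z_{\rm good}\|\le\Lambda^2\|z\|_c,\qquad\|z\|_c\lesssim\|z\|,\qquad\|e_k\|_c\lesssim\gamma^2 .
\end{equation}
By \eqref{eq:input}, every $w$ with $\|w\|\lesssim1$ satisfies
\begin{equation}\label{eq:transfer}
\|Ww\|_c\lesssim\|H^{1/2}w\|+\gamma^2,\qquad\|H^{1/2}w\|\lesssim\|Ww\|_c+\gamma^2 .
\end{equation}
In particular, $\|H^{1/2}v_k\|\lesssim\gamma^2$.

Let $w$ be a unit vector in the range of $P$, and put $a:=Ww$. Then $\|H^{1/2}w\|\le\gamma$, so $\|a_{\rm good}\|\lesssim\gamma$. All neighbors of $k$ are good by \eqref{eq:clusters}. Together with \eqref{eq:guess}, this yields
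\[
|w^TL(d_i)v_k|=\Big|a_k\langle d_i,\kappa_{kk}\rangle+\sum_{l\in\cN[k]\setminus\{k\}}a_l\langle d_i,\kappa_{lk}\rangle\Big|\lesssim\gamma .
\]
Thus $\|P\widehat L(d_i)v_k\|\lesssim\gamma$, and $v_k^TQv_k\lesssim\gamma^4$. As $\|v_k\|\gtrsim1$, the minimizing unit vector $u$ has $u^TQu\lesssim\gamma^4$. Consequently,
\begin{equation}\label{eq:u}
\|H^{1/2}u\|\lesssim\gamma^2,\qquad\|P\widehat L(d_i)u\|\lesssim\gamma\quad(i\le t').
\end{equation}

\emph{5. The minimizer is concentrated on node $k$.} Write
\[
z:=Wu=z_ke_k+z_{\rm good}+\sum_{\cC}z_{\cC}.
\]
By \eqref{eq:good}--\eqref{eq:u}, we have $\|z\|_c\lesssim\gamma^2$ and $\|z_{\rm good}\|\lesssim\gamma^2$. The triangle inequality then gives $\|\sum_{\cC}z_{\cC}\|_c\lesssim\gamma^2$.

Fix $i\le t'$. Let $\epsilon_{\cC}\in\{\pm1\}$ be the sign of $z_{\cC}^TK(d_i)z_{\cC}$, and put $z':=\sum_{\cC}\epsilon_{\cC}z_{\cC}$ and $w:=W^{-1}z'$. For each $c\in\R^F$, the vectors $K(c)z_{\cC}$ have disjoint supports by \eqref{eq:clusters}. So the signs do not change the seminorm, and $\|z'\|_c\lesssim\gamma^2$. Since $\|w\|\lesssim1$, \eqref{eq:transfer} gives
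\[
\|(I-P)w\|\le\gamma^{-1}\|H^{1/2}w\|\lesssim\gamma .
\]
Splitting $w=Pw+(I-P)w$ and using \eqref{eq:u}, we get $|w^T\widehat L(d_i)u|\lesssim\gamma$. By \eqref{eq:input}, $|z'^TK(d_i)z|\lesssim\gamma$ as well. No edge joins a cluster to another cluster or to $k$. Therefore
\[
\sum_{\cC}|z_{\cC}^TK(d_i)z_{\cC}|=z'^TK(d_i)z-z'^TK(d_i)z_{\rm good}\lesssim\gamma .
\]
Summing over $i$ and applying \eqref{eq:quad} gives $\sum_{\cC}\|z_{\cC}\|^2\lesssim\gamma$, regardless of the number of clusters. Hence $\|z-z_ke_k\|\lesssim\gamma^{1/2}=\eta^5$, and $|z_k|\gtrsim1$.

\emph{6. The subspace is stored.} The matrix $\widehat L[u]$ differs by $\lesssim\eta^5$ from $z_kW^TK[e_k]$. By diversity, the latter has column space $\cR_{\cN[k]}$, and its nonzero singular values are $\gtrsim1$. So the test in Step~2 is passed with $r=|\cN[k]|$. Moreover, $\|(I-P_{\cR_{\cN[k]}})\widehat L[u]\|\lesssim\eta^5$. The bound on the gap follows as at the end of the proof of Lemma~\ref{lem:sound}.
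\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:complete} and a union bound, with probability at least $1-\delta/2$, Step~2 stores an approximation of every $\cR_{\cN[k]}$. By Lemma~\ref{lem:sound}, each stored subspace has gap $\lesssim\eta^2$ to some $\cR_T$. Let $\mathcal T$ be the family of these sets $T$, and put
\[
T^\circ:=\{k:\cN[k]\subseteq T\},\qquad\cU_T:=\spn\{v_k:k\in T^\circ\}.
\]
We show that every discrete decision in Step~3 is correct.

We use the following fact twice. Suppose the nonzero singular values of a map $A$ are $\gtrsim1$, and $\|\widehat A-A\|\lesssim\eta^2$. Then the $\eta$-kernel of $\widehat A$ has gap $\lesssim\eta^2$ to $\ker A$. Indeed, by Weyl's inequality the dimensions agree and the small singular values of $\widehat A$ are $\lesssim\eta^2$. So $\|Au\|\lesssim\eta^2$ for every unit vector $u$ in the $\eta$-kernel.

\emph{Inclusions.} The bases $(W^Te_l)$ and $(v_l)$ are dual, and their elements have norm $\lesssim1$. Hence $\|(I-P_{\cR_{T'}})P_{\cR_T}\|$ is zero if $T\subseteq T'$, and is $\gtrsim1$ otherwise. Thus $\sqsubseteq$ coincides with inclusion, and exactly one subspace is kept for each $T\in\mathcal T$.

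\emph{Nodes.} The map $A:u\mapsto(I-P_{\cR_T})L[u]$ vanishes on $\cU_T$. Put $z:=Wu$. Each $k\notin T^\circ$ lies in $\cN[l]$ for some $l\notin T$. By \eqref{eq:rows},
\[
\sum_{k\notin T^\circ}z_k^2\le(s+1)\sum_{l\notin T}\mu_l(z)^2\lesssim\sum_{l\notin T}\|e_l^TK[z]\|^2\lesssim\|Au\|_{\rm F}^2 .
\]
So $\ker A=\cU_T$, and the nonzero singular values of $A$ are $\gtrsim1$. If $\cR$ represents $T$, it follows that $\gap(\cU(\cR),\cU_T)\lesssim\eta^2$ and $\dim\cU(\cR)=|T^\circ|$. Since $\mathcal T$ contains every closed neighborhood, induction on $|T|$ gives $n(\cR)=|\{k:\cN[k]=T\}|$. We can therefore identify the created nodes with $[p]$, so that the label of node $k$ represents $\cN[k]$.

\emph{Edges.} By duality, $\|P_{\cR_T}P_{\cU_{T'}}\|$ is zero if $T\cap T'^\circ=\emptyset$, and is $\gtrsim1$ otherwise. So the labels of $k$ and $l$ are related by $\sim$ exactly when $\cN[k]\cap\cN[l]^\circ\ne\emptyset$. If $l\in\cN[k]$, this intersection contains $l$. Conversely, if it contains a node $i$, then $k\in\cN[i]\subseteq\cN[l]$. The output graph is therefore $\cG$.

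\emph{Sources.} The map $u\mapsto((I-P_{\cR_{\cN[l]}})u)_{l\in\cN[k]}$ has kernel $\cR_J$, where
\[
J=\bigcap_{l\in\cN[k]}\cN[l]=\{i:\cN[i]\supseteq\cN[k]\}.
\]
Writing $u=W^Ta$ shows that its nonzero singular values are $\gtrsim1$. Hence $\gap(D\mathcal B_k,\cR_J)\lesssim\eta^2$. Applying $W^{-T}=M^TD^{-1}$, whose condition number is at most $\Lambda^2$, gives \eqref{eq:sep}.

\emph{Running time.} We have $(s+1)t+t'\le17(s+1)^2+2h$ and $\Lambda^h=p$. Thus $\pi_0^{-1}\le\Lambda^{O((s+1)^2)}p^{O(1)}$, with absolute constants. The work is polynomial in $p$, $N$, $\Lambda$, and the number of trials. Since $\log(2p/\delta)\le N$, the stated bound follows. \qed

\subsection{Proof of Proposition~\ref{prop:typical}}

Here $\lesssim$ hides powers of $\Lambda_1$. The vectors $(\cos2\pi m\theta_f)_{f\in[F]}$, $m\in[q]$, are orthogonal with squared norm $F/2$. Project the perturbed signatures onto their span, which can only decrease distances. The projections are independent isotropic Gaussian vectors in $q$ dimensions, with standard deviation at least $\tau$ per coordinate.

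Fix $J$ with $|J|\le s+2$, and condition on all but one of the signatures at $J$. The remaining one lies within $\tau$ of the span of the others with probability at most $0.7^{\,q-(s+2)^2}$. A union bound over at most $(s+2)^2p^{s+2}$ choices shows that $\tau$-diversity fails with probability at most $p^{-2}$. Diversity also ensures that every edge of $\cG$ is present.

Except with probability $p^{-2}$, all entries of the $G_m$ have modulus at most $\Lambda_1$. The perturbation and its derivative then have norm $\lesssim\tau$. So the new SDM has eigenvalues in $[1/(2\Lambda_1),2\Lambda_1]$. By the first paragraph of the proof of Lemma~\ref{lem:est}, its Lipschitz constant is $\lesssim1$. Also $F\lesssim1$. For large $C$, all these parameters are at most $1/\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Apply Proposition~\ref{prop:typical} to $S=\frac65I$ and the graph with the single edge $\{1,2\}$. Choose $\tau=(s+2+\log p)^{-O(1)}$ so small that the perturbation has norm at most $\frac16$, and fix a successful outcome. This is the first process. To obtain the second, delete the off-diagonal entries of its inverse SDM. Both processes lie in $\cM(s,\Lambda)$, and both SDMs lie between $I$ and $\frac32I$. The components $3,\dots,p$ are independent of the first two and have the same law in both processes.

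Let $M$ be uniformly distributed on the orthogonal group, and put $X:=(x[1],\dots,x[N])$. Given $X^TX$, the law of $MX$ does not depend on the process. It therefore suffices to show that the two laws of $X^TX$ have total variation distance at most $\frac13$.

The bounds on the SDM allow us to write $X=Z+X'$. Here $Z$ has i.i.d.\ standard Gaussian entries, and $X'$ is an independent centered Gaussian matrix whose entries have joint covariance at most $\frac12I$. The first two rows of $X'$, denoted by $A$, are independent of the others.

The last $p-2$ rows of $X'$ form a matrix of rank at most $N$. Rotate the last $p-2$ rows of $X$ so that this matrix has $p-2-N$ zero rows. The rotation does not depend on $Z$ or $A$, and it preserves $X^TX$. With $n:=p-N$, we obtain
\[
X^TX=\Gamma+Y^TY .
\]
Here $Y\in\R^{n\times N}$ consists of the first two rows of $X$ and $n-2$ independent standard Gaussian rows. The matrix $\Gamma$ is independent of $Y$ and has the same law for both processes.

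An independent uniform rotation of the rows of $Y$ preserves $Y^TY$. It turns $Y$ into $Z_0+VA$, where $Z_0$ is standard Gaussian, $V\in\R^{n\times2}$ is a uniform orthonormal frame, and $Z_0,V,A$ are independent. We compare this law with that of $Z_0$ by the second moment method \cite{IS}. With an independent copy $(\tilde V,\tilde A)$, the $\chi^2$-divergence satisfies
\[
1+\chi^2=\mathrm E\exp\operatorname{tr}\big(A^TV^T\tilde V\tilde A\big).
\]
Put $\rho:=\|V^T\tilde V\|\le1$. Given $V$ and $\tilde V$, the exponent has the form $g^TB\tilde g$, with independent standard Gaussian vectors $g,\tilde g\in\R^{2N}$ and $\|B\|\le\rho/2$. The conditional expectation is
\[
\det(I-B^TB)^{-1/2}\le(1-\rho^2/4)^{-N}\le e^{N\rho^2/3}.
\]
Each of the four entries of $V^T\tilde V$ is distributed as a coordinate of a uniform unit vector in $\R^n$. Its even moments are at most those of a centered Gaussian with variance $1/n$. Using $\rho^2\le\|V^T\tilde V\|_{\rm F}^2$, H\"older's inequality, and $N/n\le\frac1{19}$, we get
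\[
1+\chi^2\le\Big(1-\frac{8N}{3n}\Big)^{-1/2}\le\frac{\sqrt{57}}7<1.08 .
\]
For each process, the law of $Z_0+VA$ is thus within total variation distance $\frac12\sqrt{0.08}<\frac16$ of the law of $Z_0$. The two laws of $X^TX$ are therefore within distance $\frac13$. Hence the two error probabilities of any test, averaged over $M$, sum to at least $\frac23$. \qed

\begin{thebibliography}{99}

\bibitem{Dahlhaus} R.~Dahlhaus, ``Graphical interaction models for multivariate time series,'' \emph{Metrika}, vol.~51, 2000.

\bibitem{Haufe} S.~Haufe, R.~Tomioka, G.~Nolte, K.-R.~M\"uller, and M.~Kawanabe, ``Modeling sparse connectivity between underlying brain sources for EEG/MEG,'' \emph{IEEE Trans. Biomed. Eng.}, vol.~57, no.~8, 2010.

\bibitem{JHBH} A.~Jung, R.~Heckel, H.~B\"olcskei, and F.~Hlawatsch, ``Compressive nonparametric graphical model selection for time series,'' arXiv:1311.3257, 2013.

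\bibitem{Jung} A.~Jung, ``Learning the conditional independence structure of stationary time series: A multitask learning approach,'' \emph{IEEE Trans. Signal Processing}, vol.~63, no.~21, 2015.

\bibitem{Hannak} G.~Hannak, A.~Jung, and N.~G\"ortz, ``On the information-theoretic limits of graphical model selection for Gaussian time series,'' arXiv:1403.0740, 2014.

\bibitem{Deb} N.~Deb, A.~Kuceyeski, and S.~Basu, ``Regularized estimation of sparse spectral precision matrices,'' arXiv:2401.11128, 2024.

\bibitem{Tugnait} J.~K.~Tugnait, ``Conditional independence graph learning from dependent data via time-delay embedding,'' arXiv:2611.34616, 2026.

\bibitem{WSZ} L.~Wang, L.~Shen, and Z.~Zhou, ``Sparse spectral precision matrix estimation for high-dimensional time series,'' arXiv:2611.41520, 2026.

\bibitem{SOBI} A.~Belouchrani, K.~Abed-Meraim, J.-F.~Cardoso, and E.~Moulines, ``A blind source separation technique using second-order statistics,'' \emph{IEEE Trans. Signal Processing}, vol.~45, no.~2, 1997.

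\bibitem{Bi} Y.~Bi, Y.~Guo, J.~Cai, X.~Li, Z.~Li, and V.~D.~Calhoun, ``From quadratic to linear sample complexity in multi-environment independent component analysis,'' arXiv:2611.06228, 2026.

\bibitem{BachJordan} F.~R.~Bach and M.~I.~Jordan, ``Beyond independent components: Trees and clusters,'' \emph{J. Mach. Learn. Res.}, vol.~4, 2003.

\bibitem{Xu} D.~Xu, L.~Parkkonen, S.~Magliacane, and A.~Hyv\"arinen, ``Identifying dependent components from multi-domain linear mixtures,'' arXiv:2610.28330, 2026.

\bibitem{JinSyrgkanis} J.~Jin and V.~Syrgkanis, ``Learning causal representations from general environments: Identifiability and intrinsic ambiguity,'' arXiv:2311.12267, 2023.

\bibitem{LJA} I.~Lee, T.~Jin, and B.~Aragam, ``Beyond identifiability: Learning causal representations with few environments and finite samples,'' arXiv:2603.25796, 2026.

\bibitem{ZXNZ} K.~Zhang, S.~Xie, I.~Ng, and Y.~Zheng, ``Causal representation learning from multiple distributions: A general setting,'' in \emph{Proc. ICML}, 2024.

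\bibitem{DKZ} J.~Draisma, S.~Kuhnt, and P.~Zwiernik, ``Groups acting on Gaussian graphical models,'' \emph{Ann. Statist.}, vol.~41, no.~4, 2013.

\bibitem{GoubinCourtois} L.~Goubin and N.~Courtois, ``Cryptanalysis of the TTM cryptosystem,'' in \emph{Proc. ASIACRYPT}, 2000.

\bibitem{MSS} T.~Ma, J.~Shi, and D.~Steurer, ``Polynomial-time tensor decompositions with sum-of-squares,'' in \emph{Proc. FOCS}, 2016.

\bibitem{Beck} J.~Beck, ``An algorithmic approach to the Lov\'asz local lemma. I,'' \emph{Random Structures Algorithms}, vol.~2, no.~4, 1991.

\bibitem{CLL} T.~Cai, W.~Liu, and X.~Luo, ``A constrained $\ell_1$ minimization approach to sparse precision matrix estimation,'' \emph{J. Amer. Statist. Assoc.}, vol.~106, 2011.

\bibitem{RV} M.~Rudelson and R.~Vershynin, ``Hanson--Wright inequality and sub-Gaussian concentration,'' \emph{Electron. Commun. Probab.}, vol.~18, 2013.

\bibitem{IS} Yu.~I.~Ingster and I.~A.~Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer, New York, 2003.

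\end{thebibliography}
\end{document}
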